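# No bad stationary points on the deconvolution path

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deconvolution path of Madrid-Padilla, Polson and Scott estimates a mixing density by penalizing differences of its logarithm. Its objective is not convex and is minimized by local methods, so guarantees for a global optimum do not describe the computed estimate. We show that every stationary point is a good estimate. For Gaussian noise and any mixing distribution on a known bounded interval, all stationary points at polynomially small penalty levels simultaneously attain the minimax Wasserstein rate. With smaller penalties and fine bins, they also attain the minimax rates for the marginal density and for empirical Bayes regret, with no extra logarithmic factor. This holds for $\ell_1$ and $\ell_2$ penalties of every order, without conditions on initialization or separation. The proof shows that stationarity forces the gradient function of the likelihood to oscillate with the estimate, and then moves the zeros of that function.

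## 1 Local optimization in mixture deconvolution

### 1.1 Introduction

Let $\phi$ be the standard normal density, and consider independent observations from

$$
y_i\mid\mu_i\sim N(\mu_i,1),\qquad \mu_i\sim G_0,\qquad i=1,\dots,n. \tag{1}
$$

For a mixing distribution $G$ we write $m_G=\phi*G$, and we set $m_0=m_{G_0}$.

Madrid-Padilla, Polson and Scott (2015) estimate $G_0$ by binning the data and maximizing the likelihood with a roughness penalty on the log mixing density. Varying the penalty produces their *deconvolution path*. They compute it by quasi-Newton or ADMM iterations with warm starts, and they prove consistency for global maximizers over sieves.

The mixture log-likelihood is concave in the mixing density but not in its logarithm. The most one can expect from a local method is therefore a stationary point. How bad can a stationary point be?

We show that the worst stationary point has the same rate as the best possible estimator, provided the penalty is not too large. The bound is uniform in the penalty level. It thus covers every branch that a continuation method might follow, and every data-dependent choice of a point in the stated range. The explanation is not hidden convexity: for atypical data the objective has poor strict local minima.

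## 2 Connections with previous work

Risk bounds for likelihood-based deconvolution generally concern global or nearly global maximizers. For mixing distributions on a fixed interval, put

$$d_n=\frac{\log n}{\log\log n}.$$

Wu and Yang (2020) showed that the minimax Wasserstein rate is $1/d_n$. Chen and Wu (2026) showed that the minimax squared Hellinger rate for $m_0$ is $d_n/n$ and that the minimax regret is $d_n^2/n$, matching lower bounds of Polyanskiy and Wu (2021). They attain these rates with a Le Cam–Birgé estimator. Their Hellinger bound for the support-constrained maximum likelihood estimator is $(\log n)/n$, the best we know of for that estimator. For sharp results with sub-Gaussian mixing distributions, see Wang and Li (2026) and the references there. We obtain the rate $d_n/n$ without assuming that the likelihood is nearly maximized.

Guarantees for all stationary points of a penalized objective are known under restricted strong convexity (Loh and Wainwright, 2015). That route is not available here, because the log-likelihood becomes flat as the log density tends to $-\infty$.

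For finite Gaussian mixtures with equal weights, Jin et al. (2016) found bad local maxima. Zhou et al. (2025) proved global convergence of over-parameterized gradient EM under separation. Closest in spirit to our work is the preprint arXiv:2612.34252. It shows that every local maximum of the population likelihood is global for an over-specified finite univariate mixture with free weights. Our result concerns a finite-sample penalized objective and an arbitrary $G_0$, and it includes saddle points.

Several of our tools have earlier sources. The gradient function is that of Lindsay (1983). Lindsay and Roeder (1993) counted its sign changes through total positivity (Karlin, 1968), and Polyanskiy and Wu (2020) counted zeros with Jensen's formula. Oscillation properties of spline penalties are classical (Demmler and Reinsch, 1975). Polynomial truncation in a space with weight $\phi^2/m$ is used by Chen and Wu (2026). The steps we believe to be new are the construction in Lemma 6 and its use to obtain a sharp risk bound.

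## 3 The path of stationary points

### 3.1 Binned counts problem

Fix $M\ge1$, $I=[-M,M]$, an order $k\ge0$ and $q\in\{1,2\}$. Put $r=k+1$. The bins have width $\Delta=2M/(D-1)$ and midpoints $\xi_i=-M+(i-1)\Delta$, $i\in\mathbb Z$. Let $\mathbb P_n$ be the empirical distribution of the data after rounding to these midpoints. We call $\xi_1,\dots,\xi_D$ the grid.

A vector $g\in\mathbb R^D$ determines weights $p_i=\Delta e^{g_i}$ and a measure $G=\sum_i p_i\delta_{\xi_i}$. With $(\nabla g)_i=(g_{i+1}-g_i)/\Delta$, the problem is

$$
\underset{g}{\text{minimize}}\quad -\int\log m_G\,d\mathbb P_n+\frac{\lambda\Delta}{q}\sum_i|(\nabla^rg)_i|^q
\qquad\text{subject to}\quad\sum_ip_i=1. \tag{2}
$$

This is the binned problem of Madrid-Padilla et al., with their $\tau$ equal to $2\lambda\Delta^{1-rq}/q$ and with the mixing distribution confined to $I$.

The gradient function of $G$ is

$$
Q(\nu)=\int\frac{\phi(y-\nu)}{m_G(y)}\,d\mathbb P_n(y)-1. \tag{3}
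$$

The Lagrange multiplier in (2) equals one. Hence a feasible $g$ is *stationary* if

$$
\sum_ip_ih_iQ(\xi_i)=\lambda\Delta\sum_iu_i(\nabla^rh)_i\qquad\text{for all }h\in\mathbb R^D. \tag{4}
$$

For $q=2$, we have $u=\nabla^rg$. For $q=1$, the vector $u$ satisfies $|u_i|\le1$, with $u_i=\operatorname{sign}(\nabla^rg)_i$ wherever $(\nabla^rg)_i\ne0$. Let $\mathcal S_\lambda$ be the set of measures $G$ given by stationary points.

### 3.2 Overview of approach

The unpenalized likelihood is maximized when $Q\le0$ on the grid. For small $\lambda$, condition (4) makes $Q$ small where $G$ has mass, but says little about its size elsewhere. The concern is that $G$ has a few sharp peaks and that $Q$ is large between them.

However, (4) also carries information about signs, however small $\lambda$ is. It forces $Q$ to alternate in sign with the peaks and valleys of $g$, up to a shift of $r$ places. By moving the zeros of $Q$ a bounded total distance, we obtain a function that is nonnegative on the peaks and nonpositive elsewhere.

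Suppose the residual $m_0-m_G$ is much larger than the sampling error. If it oscillates rapidly, moving the zeros has little effect, and the new signs give a contradiction. Otherwise there are boundedly many peaks, and Descartes' rule of signs gives a contradiction.

### 3.3 A toy example

Some assumption on the data is necessary.

**Proposition 1.** *Let $k=0$, $q=1$, $M=8$ and $\mathbb P_n=0.999\,\delta_0+0.0005\,(\delta_{-4}+\delta_4)$. On every sufficiently fine grid containing $0$ and $\pm4$, and for all sufficiently small $\lambda>0$, problem (2) has a strict local minimum whose value exceeds the global minimum by at least a positive absolute constant.*

## 4 Theoretical properties

**Assumptions and definitions.** We use the Wasserstein distance $W_1$ and the losses

$$
\chi^2(G)=\int\frac{(m_0-m_G)^2}{m_G},\qquad 
\operatorname{Reg}(G)=\int\Big(\frac{m_G'}{m_G}-\frac{m_0'}{m_0}\Big)^2m_0 .
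$$

The first dominates the squared Hellinger distance. The second is the excess risk of Tweedie's formula with $G$ in place of $G_0$. We write $\mathcal S(\Lambda)=\bigcup_{0<\lambda\le\Lambda}\mathcal S_\lambda$. A supremum over the empty set is zero.

**Assumption 1.** The data follow (1), and $G_0$ is supported on $I$.

**Assumption 2.** The bin width satisfies $n^{-1}\le\Delta\le n^{-1/3}$.

**Assumption 3.** $G_0$ has a density $f_0$ with $\kappa\le f_0\le1/\kappa$ on $I$, for some $\kappa>0$.

Assumption 3 only improves the dependence on the penalty and the bin width. Without it, $G_0$ may be discrete or singular.

**Theorem 2.** *Under Assumptions 1 and 2 there are $C,c>0$, depending only on $M$ and $k$, such that for all large $n$ and all $\Lambda>0$,*

$$
\mathbb E\sup_{G\in\mathcal S(\Lambda)}\chi^2(G)\le C\Big\{\frac{d_n}{n}+(\Lambda^c+\Delta^2)(\log n)^C\Big\}. \tag{5}
$$

*If Assumption 3 also holds then, with $C$ depending also on $\kappa$,*

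$$
\mathbb E\sup_{G\in\mathcal S(\Lambda)}\chi^2(G)\le C\Big\{\frac{d_n}{n}+\Lambda(\log n)^C\Big\}. \tag{6}
$$

**Corollary 3.** *Let Assumptions 1 and 2 hold.*

*(a) For each fixed $b>0$,*

$$\mathbb E\sup_{G\in\mathcal S(n^{-b})}W_1(G,G_0)=O(1/d_n).$$

*(b) Suppose that $\Lambda\le n^{-2/c}$ and $\Delta\le n^{-2/3}$. Alternatively, suppose that Assumption 3 holds and $\Lambda\le n^{-1}(\log n)^{-C}$. Then*

$$
\mathbb E\sup_{G\in\mathcal S(\Lambda)}\chi^2(G)=O\Big(\frac{d_n}{n}\Big),\qquad
\mathbb E\sup_{G\in\mathcal S(\Lambda)}\operatorname{Reg}(G)=O\Big(\frac{d_n^2}{n}\Big).
$$

These bounds are uniform in $G_0$, and they are the three minimax rates over distributions on $I$ recalled in Section 2.

For the penalty on the squared score, every stationary point also recovers the density itself. Let $\hat f$ be the linear interpolant of the values $e^{g_i}$.

**Theorem 4.** *Let $k=0$, $q=2$ and $b>0$. Suppose that Assumptions 1–3 hold and that $f_0$ is a fixed element of the Sobolev space $H^1(I)$. Uniformly over all stationary points with $d_n/n+\Delta^2\le\lambda\le n^{-b}$,*

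$$
\|\hat f-f_0\|_\infty=o_P(1),\qquad \|\hat f-f_0\|_{L^2(I)}=O_P(1/d_n).
$$

## 5 Discussion

The log parametrization makes the deconvolution path nonconvex. Under the model, this costs nothing in the rates of convergence, and a search for the global optimum cannot improve them.

The results have four limitations. The interval $I$ is fixed and contains the support of $G_0$, whereas the original implementation uses a grid spanning the data. Stationarity is exact, so we give neither an iteration bound nor a stopping rule. The constants in Theorem 2 come from a compactness argument and are not explicit. Finally, we do not know whether Theorem 4 extends to $k\ge1$.

## A Technical supplement

### A.1 Notation and sampling error

Write $\ell=\log n$. The constants $C,c$ may change from line to line.

Let $G_*=\sum_ip_i^*\delta_{\xi_i}$ be obtained from $G_0$ by splitting the mass at each point between the two neighboring grid points, preserving its mean. Put $m_*=m_{G_*}$. Taylor's formula gives $|m_0-m_*|\le C\Delta^2e^{C|y|}\phi$.

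For a distribution $G$ on $I$, put $\omega=\phi/m_G$ and $w=\phi\omega$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(w)$. Since $1/\omega(y)=\int e^{\nu y-\nu^2/2}dG(\nu)$,

$$
|\log\omega(y)|\le M^2/2+M|y|,\qquad|\omega'|\le M\omega,\qquad|\omega''|\le C\omega. \tag{7}
$$

With $e_\nu(y)=e^{\nu y}$, define

$$
d\Gamma=e^{-\nu^2/2}\,d(G_*-G),\qquad R=\int e_\nu\,d\Gamma(\nu)=\frac{m_*-m_G}{\phi},\qquad\varepsilon=\|R\|.
$$

Then $\varepsilon\le C$ and $\chi^2(G)\le2\varepsilon^2+C\Delta^4$. Also define

$$
\mathcal L(F)=\int F\omega\,d\mathbb P_n-\int F\phi,\qquad P(\nu)=\mathcal L(e_\nu)=e^{\nu^2/2}Q(\nu).
$$

For entire $F$, let $[F]=\sup_{j\ge0}|F^{(j)}(0)|/(8M)^j$. Note that $\|F\|\le C[F]$ and $[R]\le2$.

**Lemma 5.** *For large $n$ there are an event $\Omega$ of probability at least $1-1/n$ and a variable $Z\ge0$ with $\mathbb EZ^2\le Cd_n/n$, with the following property. On $\Omega$, for every $G$ on $I$ and every real entire $F$ with $[F]<\infty$,*

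$$
|\mathcal L(F)-\langle R,F\rangle|\le(Z+n^{-1/3}\varepsilon)\|F\|+n^{-2}[F]. \tag{8}
$$

*Proof.* Put $\mathcal E(\Psi)=\int\Psi\,d\mathbb P_n-\int\Psi m_*$. The left side of (8) is $|\mathcal E(F\omega)|$. Let $d=\lceil10d_n\rceil$, so that $e^{Cd+C\sqrt{d\ell}}=n^{o(1)}$ and $d^{d/2}=n^{5+o(1)}$. Set

$$N(\Psi)=\sup_ye^{-3\sqrt d|y|}\big(|\Psi|+|\Psi'|+|\Psi''|\big)(y).$$

Let $\Omega$ be the event that $\max_i|y_i|\le3\sqrt\ell$ and that the empirical distribution function of the unrounded data is uniformly within $\sqrt{\ell/n}$ of its mean. The Dvoretzky–Kiefer–Wolfowitz inequality and a Gaussian tail bound give the stated probability. We have

$$
|\mathbb E\,\mathcal E(\Psi)|\le\Delta^2n^{o(1)}N(\Psi),\qquad|\mathcal E(\Psi)|\le n^{-1/2+o(1)}N(\Psi)\ \text{ on }\Omega. \tag{9}
$$

For the first bound, expand $\Psi$ and $m_0$ about each bin midpoint, where the first-order rounding error integrates to zero, and use the bound on $m_0-m_*$. For the second, integrate the rounded version of $\Psi$ by parts on $|y|\le3\sqrt\ell$. Its supremum and variation there are at most $n^{o(1)}N(\Psi)$. Its expectation outside this range is at most $n^{-4}N(\Psi)$ in absolute value.

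By (7), $w\ge e^{-Cd}$ on $[-\sqrt d,\sqrt d]$. Expand a polynomial $\pi$ of degree at most $d$ in Legendre polynomials on this interval. This gives $|\pi(z)|\le e^{Cd}(1+|z|/\sqrt d)^d\|\pi\|$ for complex $z$. If $F_d$ is the Taylor polynomial of $F$ of degree $d$, we therefore have

$$
|\pi(z)|\le n^{o(1)}e^{\sqrt d|z|}\|\pi\|,\qquad |F-F_d|(z)\le\Big(\frac{8M}{\sqrt d}\Big)^de^{\sqrt d|z|}[F], \tag{10}
$$

the second bound coming from the power series. Cauchy's estimates give the same bounds for two derivatives, up to factors $n^{o(1)}$. In particular, $\|F_d\|\le\|F\|+n^{-4}[F]$. Also $|R(z)|\le n^{o(1)}\bar\varepsilon e^{\sqrt d|z|}$, where $\bar\varepsilon=\varepsilon+n^{-4}$.

Let $\omega_*,w_*$ correspond to $G_*$, and let $\pi_0,\dots,\pi_d$ be the orthonormal polynomials for $w_*$. Define

$$Z^2=\sum_{j\le d}\mathcal E(\pi_j\omega_*)^2.$$

We have $\int(\pi_j\omega_*)^2m_*=1$. Applying the first part of (9) to $\pi_j\omega_*$ and its square gives $\mathbb EZ^2\le(d+1)(2/n+\Delta^4n^{o(1)})\le Cd_n/n$. On $\Omega$, the second part gives $Z\le n^{-1/2+o(1)}$.

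Since $\omega-\omega_*=R\omega\omega_*$,

$$
\mathcal E(F\omega)=\mathcal E(F_d\omega_*)+\mathcal E(F_dR\omega\omega_*)+\mathcal E((F-F_d)\omega).
$$

The first term is at most $Z\|F_d\|_{L^2(w_*)}$ in absolute value. By (10) and $|\sqrt{w_*}-\sqrt w|\le|R|\omega_*\sqrt w$, this is at most $Z(1+n^{o(1)}\bar\varepsilon)\|F_d\|$. By (9) and (10), the other terms are at most $n^{-1/2+o(1)}\bar\varepsilon\|F_d\|$ and $n^{-5}[F]$. Adding these proves (8). ∎

### A.2 Sign changes at a stationary point

Let $g$ be stationary for some $\lambda>0$. Fix $\theta>0$ and put $U=\{\xi_i:e^{g_i}>\theta\}$. Split the grid into maximal runs $B_0<\dots<B_S$, each lying inside or outside $U$. Set $\sigma_j=1$ if $B_j\subset U$, and $\sigma_j=-1$ otherwise.

**Lemma 6.** *Suppose that $Q$ does not vanish on the whole grid.*

*(a) There are grid points $x_0<\dots<x_S$ with $\sigma_jQ(x_j)>0$.*

*(b) There is a finite product $\varrho(\nu)=\prod_j(\nu-t_j)/(\nu-z_j)$, with nodes $t_j,z_j\in I$, such that $\prod_j(\nu-z_j)$ divides $Q$. The entire function $H=\varrho Q$ satisfies $\sigma_jH\ge0$ on every $B_j$. Moreover, $|\varrho(\nu)|\le C$ for complex $|\nu|\ge2M$. If $\nu\in I$ is at distance at least $\rho\in(0,1/2)$ from every node, then*

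$$
\rho^{C}\le|\varrho(\nu)|\le\rho^{-C}. \tag{11}
$$

*Proof.* Choose $a_j\in B_j$. Set $a_j=-M$ for $j<0$ and $a_j=M$ for $j>S$. We prove (a) with the additional property

$$a_{j-r}\le x_j\le a_{j+r}.$$

Suppose first that $S<r$. By (4), the nonzero vector $(p_iQ(\xi_i))$ is orthogonal to polynomials of degree less than $r$. It therefore has at least $r\ge S+1$ sign changes. This gives (a), and the additional property is automatic.

Now let $S\ge r$. Locate each difference at the midpoint of the two entries that form it. Since $\sigma_j\{g(a_j)-g(a_{j-1})\}>0$, the sequence $\nabla g$ has strict sign $\sigma_j$ somewhere between $a_{j-1}$ and $a_j$. Repeating this argument, $\nabla^rg$ has strict sign $\sigma_j$ at positions $b_r<\dots<b_S$, with $a_{j-r}<b_j<a_j$. So does $u$.

Extend $u$ by zeros on both sides. Put $b_j=-\infty$ for $j<r$ and $b_j=\infty$ for $j>S$. Then $-\nabla u$ has strict sign $\sigma_j$ somewhere in $(b_j,b_{j+1})$, for $r-1\le j\le S$. After $r$ such steps, $(-\nabla)^ru$ has strict sign $\sigma_j$ at increasing positions $x_j\in(b_j,b_{j+r})$, for $0\le j\le S$. This sequence is supported on the grid, where by (4) it equals $p_iQ(\xi_i)/(\lambda\Delta)$. This proves (a) and the additional property.

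For (b), and for $1\le j\le S$, choose a zero $z_j\in(x_{j-1},x_j)$ of $Q$ and a point $t_j$ between $B_{j-1}$ and $B_j$. Both lie in $[a_{j-r-1},a_{j+r}]$. The function $Q_1=Q/\prod_{j\le S}(\nu-z_j)$ has sign $\sigma_S$ at $x_S$.

List the zeros of $Q_1$ in $(x_S,M]$ in increasing order, with multiplicity. Pair them consecutively and move the second of each pair to the first. If one remains, move it to $M$. Treat $[-M,x_S)$ symmetrically. Here moving $z$ to $t$ means multiplying by $(\nu-t)/(\nu-z)$, and we include these factors in $\varrho$.

The resulting function $Q_2$ has no sign change in $I$, and it has sign $\sigma_S$ at $x_S$. Hence $H=Q_2\prod_{j\le S}(\nu-t_j)$ has the required signs.

Each point lies strictly between $t_j$ and $z_j$ for at most $2r+2$ indices $j$. Thus $\sum_j|t_j-z_j|\le2M(2r+2)$, which bounds $\varrho$ on $|\nu|\ge2M$. For the same reason, at a point as in (11), $\big|\log|\varrho(\nu)|\big|$ is at most $2r+2$ times the variation on $I$ of $s\mapsto\log\max(|\nu-s|,\rho)$. That variation is at most $2\log(2M/\rho)$. ∎

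### A.3 Proof of Theorem 2

We show that on $\Omega$, every $G\in\mathcal S_\lambda$ satisfies

$$
\varepsilon^2\le C(Z^2+n^{-1}+\beta\ell^C). \tag{12}
$$

Here $\beta=\lambda^c+\Delta^2$ in general (Case I), and $\beta=\lambda$ under Assumption 3 (Case II). Taking expectations then proves the theorem, because $\varepsilon\le C$ off $\Omega$.

Suppose that (12) fails for all constants. Then for each integer $K$ there are a sample size, a grid, a $G_0$, an outcome in $\Omega$, a penalty $\lambda$ and a stationary point with

$$
\varepsilon^2>K(Z^2+n^{-1}+\beta\ell^K), \tag{13}
$$

where $\beta=\lambda^{1/K}+\Delta^2$ in Case I. All limits below are as $K\to\infty$, and we pass to subsequences freely. Since $\varepsilon\le C$, we have $n\to\infty$. By (8) and (13),

$$
\mathcal L(F)=\langle R,F\rangle+o(\varepsilon)\|F\|+o(\varepsilon^2)[F]. \tag{14}
$$

**Step 1. The gradient function is small where $G$ has mass.**

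Let $A=\max_I|Q|$. By (14),

$$\sum_i(p_i^*-p_i)Q(\xi_i)=\mathcal L(R)=(1+o(1))\varepsilon^2.$$

Thus Lemma 6 applies, and $A\ge\varepsilon^2/3\ge\varepsilon n^{-1/2}$. Applying (14) to the real and imaginary parts of $e_\nu$ shows that $P$ and $Q$ are $O(\varepsilon)$ on the disc $|\nu|\le8M$. By the maximum principle, so is $H$, for any choice of $\theta$.

We use the following fact twice. Let $V$ be analytic and $O(\varepsilon)$ on this disc, with $\max_I|V|\ge\varepsilon/n$. Jensen's formula, centered at a maximizer of $|V|$ on $I$, shows that $V$ has $O(\ell)$ zeros in $I$. Taylor truncation at degree $O(\ell)$ and Markov's polynomial inequality give

$$
\max_I|V^{(j)}|\le C_j\ell^{2j}\max_I|V|. \tag{15}
$$

In particular, $|V|$ is at least half its maximum on a subinterval of $I$ of length $c\ell^{-2}$. Taking $V=Q$ shows that $\varrho$ has $O(\ell)$ nodes.

Put $X^2=\sum_ip_iQ(\xi_i)^2$ and $\bar u^2=\Delta\sum_iu_i^2$. Choosing $h_i=Q(\xi_i)$ in (4) gives $X^2\le C\lambda\bar u\,\ell^{2r}A$.

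If $q=1$, then $\bar u\le C$, and we also have $X\le A$. If $q=2$, choosing $h=g$ gives

$$\lambda\bar u^2\le X\Big(\sum_ip_ig_i^2\Big)^{1/2}\le C\ell X.$$

Here we used $g_i\le\log(1/\Delta)\le\ell$, and $t^2e^t\le1$ for $t\le0$. For both values of $q$ it follows that

$$
X^3\le\lambda\ell^CA^2. \tag{16}
$$

In Case I, set $\theta=\varepsilon/\ell$. By (13), eventually $\lambda\le\theta^K$ and $\Delta\le\theta\ell^{-2}$. Also $\ell\le C/\theta$. In Case II, set $\theta=\kappa/4$. By (13), $\lambda\le3A\ell^{-K}$. Hence, for every fixed $j$,

$$
X=O(\theta^j)\ \text{ in Case I},\qquad X=O(A\ell^{-j})\ \text{ in Case II}. \tag{17}
$$

From now on, $U$, $\varrho$ and $H$ refer to this value of $\theta$.

**Step 2. An upper bound after moving the zeros.**

Since $H(\xi_i)(p_i-\theta\Delta)\ge0$,

$$
T:=\sum_i(p_i^*-p_i)H(\xi_i)\le\sum_i(p_i^*-\theta\Delta)H(\xi_i). \tag{18}
$$

We claim that $T\le o(\varepsilon^2)$.

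*Case I.* Fix $\xi\in U$, and consider the grid points within $\theta$ of $\xi$. There are at least $\theta/\Delta$ of them. If one lies outside $U$, then $H\le0$ at that point.

Otherwise all of them lie in $U$. Only $o(\theta/\Delta)$ are within $\theta\ell^{-2}$ of a node. The rest have total $G$-mass at least $\theta^2/2$, so $|Q|\le2X/\theta$ at one of them. By (11) and (17), $H=O(\theta^2)$ at that point.

In either event $H(\xi)\le C\varepsilon\theta$, since $|H'|\le C\varepsilon$ on $I$. Also $H\le0$ at grid points outside $U$. Therefore (18) gives $T\le C\varepsilon\theta=o(\varepsilon^2)$.

*Case II.* Let $A'=\max_I|H|$. The points within $\ell^{-4}$ of a node form a set of length $O(\ell^{-3})$. Hence $|Q|\ge A/2$ somewhere in $I$ outside this set, and (11) gives $A'\ge A\ell^{-C}$. Thus (15) applies to $H$, and

$$\Delta\sum_i|H(\xi_i)|\ge cA'\ell^{-2}.$$

Split $U$ according to whether a point is within $\ell^{-4}$ of a node. Using (11) and (17),

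$$
\Delta\sum_{\xi_i\in U}|H(\xi_i)|\le CA'\ell^{-3}+\ell^CX/\theta=o(A'\ell^{-2}).
$$

Finally, $\kappa\Delta/2\le p_i^*\le\Delta/\kappa$. So (18) yields

$$
T\le\frac{\Delta}{\kappa}\sum_{\xi_i\in U}|H(\xi_i)|-\frac{\kappa\Delta}{4}\sum_{\xi_i\notin U}|H(\xi_i)|<0.
$$

**Step 3. The normalized residual has a nonzero weak limit.**

We may assume that $G$ converges weakly to some $G_\infty$, so that $w\to w_\infty$ locally uniformly. We may also assume that $R\sqrt w/\varepsilon$ converges weakly in $L^2(\mathbb R)$ to some $\psi$. We show that $\psi\ne0$.

Expand $\varrho(\nu)=1+\sum_{j\ge1}\alpha_j\nu^{-j}$ for $|\nu|>M$. By Lemma 6, $|\alpha_j|\le C(2M)^j$. Define

$$
J(v)=\sum_{j\ge1}\alpha_j\frac{v^{j-1}}{(j-1)!},\qquad(\mathcal JF)(y)=\int_0^yJ(y-s)F(s)\,ds,\qquad W=\mathcal JR.
$$

Then $|J(v)|+|J'(v)|\le Ce^{2M|v|}$. Since $|R^{(j)}(0)|\le2M^j$, we also have $[W]\le C$.

The Taylor coefficients of $P$ are $P_i=\mathcal L(y^i/i!)$. Because $\varrho P$ is entire, its Taylor coefficients are $P_i+\sum_{j\ge1}\alpha_jP_{i+j}$. On the other hand, $\mathcal J(y^i/i!)=\sum_{j\ge1}\alpha_jy^{i+j}/(i+j)!$. Hence $(\varrho P)(\nu)=\mathcal L(e_\nu+\mathcal Je_\nu)$. The interchanges are valid because $\mathcal L$ integrates against a signed measure with all exponential moments. Integrating against $\Gamma$ gives

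$$
T=\mathcal L(R)+\mathcal L(W). \tag{19}
$$

Let $s$ lie between $0$ and $y$, and put $v=|y-s|\le|y|$. By (7), $\sqrt{w(y)/w(s)}\le e^{Mv/2-v|y|/4}$. Young's convolution inequality now gives, for $t\ge0$,

$$
\|W1_{\{|y|\ge t\}}\|\le C\varepsilon\int_0^\infty e^{3Mv-v\max(v,t)/4}\,dv.
$$

The integral is finite at $t=0$ and tends to zero as $t\to\infty$. Moreover, $W(0)=0$, and $W'/\varepsilon$ is bounded in $L^2$ on each bounded interval. By the Arzelà–Ascoli theorem and the tail bound, the functions $W\sqrt w/\varepsilon$ are relatively compact in $L^2(\mathbb R)$.

If $\psi=0$, this compactness gives $\langle R,W\rangle=o(\varepsilon^2)$. Then (14) and (19) give $T=(1+o(1))\varepsilon^2$, contrary to Step 2. Hence $\psi\ne0$.

**Step 4. There are boundedly many peaks, and they are narrow.**

By (14), $P/\varepsilon$ converges locally uniformly on $|\nu|<8M$ to

$$P_\infty(\nu)=\int e^{\nu y}\psi(y)\sqrt{w_\infty(y)}\,dy.$$

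This function is not identically zero, by uniqueness of the Fourier transform. Choose a disc of radius between $2M$ and $3M$ whose boundary contains no zero of $P_\infty$.

By Hurwitz's theorem, $P$ eventually has a fixed number $S_0$ of zeros in this disc. After these zeros are divided out, $P/\varepsilon$ converges to a zero-free function. Consequently $S\le S_0$. Moreover, $|Q|\ge c\varepsilon\rho^{S_0}$ on the set $E_\rho$ of points of $I$ farther than $\rho$ from these zeros. Thus

$$
G(E_\rho)\le CX^2\varepsilon^{-2}\rho^{-2S_0}. \tag{20}
$$

We now construct a signed measure $\Gamma_1$ on the grid, with $R_1=\int e_\nu\,d\Gamma_1$, such that

$$
\sigma_j\Gamma_1\le0\ \text{ on each }B_j,\qquad\|R-R_1\|=o(\varepsilon). \tag{21}
$$

Note that $\nu\mapsto e^{-\nu^2/2}e_\nu$ is uniformly bounded and Lipschitz from $I$ to $L^2(w)$.

*Case I.* Take $\rho=\theta$. By (17) and (20), $\Delta|U|\le C\theta+G(E_\theta)/\theta=O(\theta)$. Move the $G_*$-mass at each point of $U$ to the nearest grid point outside $U$, a distance $O(\theta)$. Delete the $G$-mass outside $U$, which totals $O(\theta)$. Making these changes in the definition of $\Gamma$ gives (21).

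*Case II.* Take $\rho=1/\ell$. By (17) and (20), $G(E_\rho)\to0$. So $\Delta|U|\to0$, and $G_\infty$ has finite support. Every weak limit of $G_*$ has a density. Since Gaussian mixtures are identifiable and $\varepsilon\ge\int|m_*-m_G|$, it follows that $\varepsilon$ stays bounded away from zero. Outside $U$ we have $p_i\le\theta\Delta\le p_i^*$. Deleting the $G_*$-mass in $U$, which is $o(1)$, therefore gives (21).

**Step 5. The rule of signs gives a contradiction.**

We use Descartes' rule for exponential sums. A nonzero sum $\sum_ic_ie^{\nu_iy}$ with increasing exponents has at most as many real zeros, counted with multiplicity, as its coefficients have sign changes.

By (21), $R_1$ is nonzero and has $s\le S$ sign changes. If $s=S$, then $\Gamma_1$ has a nonzero weight in every run, so the sign of $R_1$ near $+\infty$ is $-\sigma_S$. Whether or not $s=S$, we can thus choose $j\in\{S-1,S\}$, with $j\ge s$, such that this sign is $-\sigma_j$.

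Using the points of Lemma 6(a), choose a nonzero function

$$F=\sum_{i=j-s}^jc_ie_{x_i}$$

that vanishes at the $s$ sign changes of $R_1$. By Descartes' rule these zeros are simple, there are no others, and the $c_i$ alternate strictly in sign. Choose the overall sign so that $\sigma_ic_i<0$. Then

$$
FR_1\ge0,\qquad\mathcal L(F)=\sum_ic_iP(x_i)<0.
$$

Normalize $F$ by $\max_{i\le s}|F^{(i)}(0)|=1$. It solves $\prod_i(d/dy-x_i)F=0$, an equation of bounded order with characteristic roots in $I$. Hence $[F]\le C$, and along a subsequence $F$ converges to a nonzero entire function $F_\infty$. By (7), $F\sqrt w\to F_\infty\sqrt{w_\infty}$ in $L^2(\mathbb R)$.

By (14) and (21),

$$
\int|FR|\,w\le\langle R_1,F\rangle+o(\varepsilon)=\mathcal L(F)+o(\varepsilon)\le o(\varepsilon).
$$

Thus $FRw/\varepsilon\to0$ in $L^1$. Its weak limit is $F_\infty\sqrt{w_\infty}\,\psi$, so $\psi=0$ almost everywhere. This contradicts Step 3 and proves (12). ∎

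### A.4 Proof of Corollary 3

The monic Hermite polynomials satisfy $\int\mathrm{He}_s\,m_G=\int\nu^s\,dG$. For $s\le j$, the Cauchy–Schwarz inequality gives

$$
\Big|\int\nu^s\,d(G_0-G)\Big|\le(Cj)^{j/2}\sqrt{\chi^2(G)}. \tag{22}
$$

By Jackson's theorem, a 1-Lipschitz function on $I$ that vanishes at zero is within $C/j$ of a polynomial of degree $j$. That polynomial is bounded on $I$, so its coefficients are at most $C^j$. Therefore

$$W_1(G,G_0)\le C/j+(Cj)^{j/2}\sqrt{\chi^2(G)}.$$

By (5), the expected supremum of $\sqrt{\chi^2(G)}$ over $\mathcal S(n^{-b})$ is $O(n^{-b'})$ for some $b'>0$. Take $j=\lceil b'd_n\rceil$, so that $(Cj)^{j/2}=n^{b'/2+o(1)}$. This proves (a).

The first bound in (b) follows directly from Theorem 2. For the second we use Theorem 1 of Chen and Wu (2026). For mixing distributions on $I$ whose marginals are at small Hellinger distance $t$, it gives

$$\operatorname{Reg}(G)\le Ct^2\,\frac{\log(1/t)}{\log\log(1/t)}.$$

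Since $\operatorname{Reg}(G)\le4M^2$ always, it follows that $\operatorname{Reg}(G)\le Cd_n\{\chi^2(G)+1/n\}$. ∎

### A.5 Proof of Theorem 4

It suffices to consider an arbitrary sequence of outcomes in $\Omega$ with $Z^2=O(d_n/n)$, and arbitrary stationary points in the stated range. By (12), $\chi^2(G)$ is polynomially small in $n$. In particular, $G\to G_0$ weakly.

Put $g_i^0=\log f_0(\xi_i)$ and $p_i^0=\Delta f_0(\xi_i)$. Since $f_0$ has bounded variation, $\sum_i|p_i^0-p_i^*|=O(\Delta)$. Also $\sum_ip_iQ(\xi_i)=0$, and (8) gives $\max_I|Q|\le C(\varepsilon+Z+n^{-2})$. Applying (8) to $R$ and completing the square,

$$
\sum_ip_i^0Q(\xi_i)\ge\mathcal L(R)-C\Delta\max_I|Q|\ge-C(Z^2+\Delta^2+n^{-1})\ge-C\lambda.
$$

Use (4) with $h=e^v$, where $v=g^0-g$. This gives $\Delta\sum_i(\nabla g)_i(\nabla h)_i\ge-C$. By the mean value theorem, $(\nabla h)_i=\bar h_i(\nabla v)_i$ with $0<\bar h_i\le h_{\max}$. Hence

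$$
\Delta\sum_i\bar h_i(\nabla v)_i^2\le C+\Delta\sum_i\bar h_i(\nabla v)_i(\nabla g^0)_i.
$$

Since $\log f_0\in H^1(I)$, the Cauchy–Schwarz inequality bounds the left side by $C(1+h_{\max})$. Also $h_{\max}\ge\sum_ip_i^0\to1$. It follows that $\Delta\sum_i(\nabla h)_i^2\le Ch_{\max}^2$.

The linear interpolants of $h/h_{\max}$ are therefore bounded in $H^1(I)$. Let $h_\infty$ be any uniform subsequential limit, so that $\max h_\infty=1$. Passing to the limit in

$$(h/h_{\max})\,G=h_{\max}^{-1}\sum_ip_i^0\delta_{\xi_i}$$

gives $h_\infty G_0=(\lim h_{\max}^{-1})G_0$. Hence $h_\infty\equiv1$ and $h_{\max}\to1$. Thus $h\to1$ uniformly. It follows that $\hat f\to f_0$ uniformly and that $\hat f$ is bounded in $H^1(I)$.

Consequently, $\hat f-f_0$ is within $C/j$ in $L^2(I)$ of its projection on polynomials of degree $j$. The first $j$ moments of $\hat f$ and of $G$, and their total masses, differ by at most $C^j\Delta$. By (22), the projection has norm at most $(Cj)^{j/2}\{\sqrt{\chi^2(G)}+\Delta\}$. Taking $j$ to be a small multiple of $d_n$ completes the proof. ∎

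### A.6 Proof of Proposition 1

At $G=\delta_0$ the gradient function is

$$Q_0(\nu)=e^{-\nu^2/2}(0.999+0.001\cosh4\nu)-1.$$

Direct calculation shows that $Q_0<0$ on $(0,3]\cup[5,8]$ and that $Q_0<1/2$ on $[3,5]$. Its integrals over $[0,3]$ and $[5,8]$ are both below $-1.1$. Fix a sufficiently fine grid. Then the sum of $Q_0$ over any nonempty initial or final segment of the positive grid points is negative.

Restrict $g$ to be constant on the negative grid points and constant on the positive ones, with total masses $s_-$ and $s_+$. For small $s_\pm$ the objective is, up to a constant,

$$
\mathcal N(s_-,s_+)+\lambda\{2\log(1-s_--s_+)-\log s_--\log s_+\}.
$$

Here $\mathcal N$ is smooth and convex. Both of its partial derivatives at the origin equal some $\gamma>0$. The implicit function theorem, applied in the variables $s_\pm/\lambda$, gives a nondegenerate local minimum with $s_\pm\sim\lambda/\gamma$.

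At this point $\sum_{\xi_i>0}p_iQ(\xi_i)=-\lambda$, and likewise on the negative side. Put $u_i=\lambda^{-1}\sum_{j>i}p_jQ(\xi_j)$, so that the identity in (4) holds. Then $u_i=1$ and $u_i=-1$ at the upward and downward jumps, respectively. Since $Q\to Q_0$ as $\lambda\to0$, the segment inequalities give $|u_i|<1$ at every other edge.

The point is therefore stationary. Near it, opening any other jump increases the objective to first order. Together with the restricted minimum, this makes it a strict local minimum of (2).

As $\lambda\to0$, its value tends to $-\int\log\phi\,d\mathbb P_n$. The global minimum has limit superior at most the unpenalized value at $(1-t)\delta_0+t\delta_4$, for any $t\in(0,1)$. Since $Q_0(4)>0$, a fixed small $t$ makes this value strictly smaller, by an amount independent of the grid. ∎
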